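# The Number of Stable Fixed Points of the Softassign Quadratic Assignment Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

With a positive definite benefit matrix and exact Sinkhorn balancing, the softassign algorithm descends a Lyapunov function which has at most $N!$ local minima at zero temperature. We ask how many stable states it can have at positive temperature. Counting the fixed points that attract at a given linear rate $\theta<1$, we show that the largest possible number is $\exp(N^{2-o(1)})$. For every $\varepsilon>0$ and infinitely many $N$, partitioning an unweighted graph already produces $\exp(N^{2-\varepsilon})$ of them. This excess is governed by the self-amplification parameter. In our examples it persists until that parameter reaches a small constant fraction of the norm of the benefit matrix. Once the parameter exceeds $4/(1-\theta)$ times the norm, the count is $\exp(O(N\log N))$ for every problem and every temperature. Finally, we show that a local minimum has at most $\sqrt6\,N^{3/2}$ marginally stable directions, and that the exponent $3/2$ is sharp.

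## 1 Introduction

Deterministic annealing rests on the expectation that heating an energy landscape simplifies it. For analog networks with random couplings, this expectation is supported by calculations of the number of attractors (Waugh et al., 1990). In quadratic assignment (QAP) it underlies the softassign algorithm (Gold and Rangarajan, 1996), and the same iteration is now widely used for entropic Gromov–Wasserstein problems (Peyré et al., 2016). Rangarajan et al. (1999) showed that softassign has a discrete time Lyapunov function once self-amplification has made the benefit matrix positive definite. Following Koiran (1994), they pointed to an assumption on the number of fixed points as the route from there to convergence.

The number of stable states is understood at the two ends of the annealing schedule. At high temperature the energy is convex and there is one (see Rioux et al., 2023, for explicit conditions). At zero temperature the local minima are permutations (Yuille and Kosowsky, 1994), so there are at most $N!$. We know of no study of how many there can be in between.

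The closest earlier work concerns Gaussian mixtures. If the doubly stochastic constraints are replaced by a single normalization, the stable states become the modes of a mixture with a common covariance. Such a mixture can have more modes than components (Carreira-Perpiñán and Williams, 2003), and Edelsbrunner et al. (2013) obtained about $k^{1.26}$ modes from $k$ components. Even with an independent copy of that construction in each column, the count would only be $\exp(O(N\log N))$. In the other direction, fewnomial theory (Khovanskii, 1991) bounds the number of nondegenerate critical points by $2^{O(k^2)}$ (Améndola et al., 2020; Nguyen, 2026). With the $N^2$ exponentials of softassign, a bound of this type is $2^{O(N^4)}$.

In this paper we determine the exponent for fixed points that attract at a linear rate $\theta<1$, assuming a positive definite benefit matrix and exact balancing. Section 3.1 bounds their number by $\exp(O(N^2\log N))$, whatever the data. Section 3.2 lowers this to $\exp(O(N\log N))$ under strong self-amplification. Section 3.3 shows that under weak self-amplification the exponent 2 is reached, by graph partitioning problems built from error correcting codes. Section 3.4 turns to local minima at the edge of stability, where the governing exponent is $3/2$.

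## 2 The Softassign Algorithm and Its Fixed Points

Let $N\ge2$. The QAP asks for an $N\times N$ permutation matrix $M$ minimizing
$$-\frac12\sum_{aibj}\hat C_{ai;bj}M_{ai}M_{bj}+\sum_{ai}A_{ai}M_{ai},$$
where $\hat C$ is symmetric. Self-amplification replaces $\hat C$ by $C=\hat C+\gamma I$, which changes the objective by a constant on permutations. At inverse temperature $\beta$, one step of softassign maps $M$ to
$$\Phi(M)_{ai}=\exp\big[\beta\big((CM)_{ai}-A_{ai}-\mu_a-\nu_i\big)\big],\qquad (CM)_{ai}=\sum_{bj}C_{ai;bj}M_{bj}. \tag{1}$$
The Lagrange parameters $\mu,\nu$ are chosen to make $\Phi(M)$ doubly stochastic (Sinkhorn, 1964). The fixed points of $\Phi$ are the critical points, among positive doubly stochastic matrices, of the Lyapunov function
$$L(M)=-\frac12\sum_{aibj}C_{ai;bj}M_{ai}M_{bj}+\sum_{ai}A_{ai}M_{ai}+\frac1\beta\sum_{ai}M_{ai}\log M_{ai}. \tag{2}$$

Let $\mathcal X$ be the space of matrices whose rows and columns sum to zero. *Throughout, $C$ is assumed positive definite on $\mathcal X$.* We write $|X|$ for the Frobenius norm, and for positive $M$ we put
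$$\|X\|_C^2=\sum_{aibj}C_{ai;bj}X_{ai}X_{bj},\qquad \|X\|_M^2=\sum_{ai}\frac{X_{ai}^2}{M_{ai}},\qquad \rho(M)=\max_{0\ne X\in\mathcal X}\frac{\beta\|X\|_C^2}{\|X\|_M^2}. \tag{3}$$
The Hessian of $\beta L$ at $M$ is the quadratic form
$$H(X)=\|X\|_M^2-\beta\|X\|_C^2. \tag{4}$$
Hence *a convex set on which $\rho<1$ contains at most one fixed point.*

Differentiating (1) at a fixed point gives $\sum_{ai}Y_{ai}(D\Phi\,X)_{ai}/M_{ai}=\beta\sum_{ai}Y_{ai}(CX)_{ai}$ for $X,Y\in\mathcal X$. The Jacobian $D\Phi$ is therefore self-adjoint for $\|\cdot\|_M$, with positive eigenvalues of which the largest is $\rho(M)$. For $0<\theta<1$, we call a fixed point **$\theta$-stable** if $\rho(M)\le\theta$. Such a point is a strict local minimum of $L$, and nearby iterates converge to it at asymptotic rate at most $\theta$. Table 1 collects the notation.

**Table 1: Quantities used in counting fixed points**

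| Symbol | Meaning |
|---|---|
| $\gamma$ | self-amplification parameter |
| $\lVert\hat C\rVert$ | spectral norm of the benefit matrix before self-amplification |
| $\lambda,\Lambda$ | smallest and largest eigenvalues of the form $C$ on $\mathcal X$ |
| $\kappa$ | the ratio $\Lambda/\lambda$ |
| $S_\theta(N)$ | supremum of the number of $\theta$-stable fixed points over all $C$, $A$, $\beta$ |
| $c$ | an absolute constant, not always the same |

Three questions now present themselves. (i) How large is $S_\theta(N)$, compared with $N!$? (ii) How does the count depend on $\gamma$? (iii) When a local minimum becomes marginal, so that $\rho=1$, in how many directions can this happen at once?

## 3 Counting Properties

### 3.1 Arbitrary self-amplification

We regard the entries of a matrix as the edges of the complete bipartite graph on rows and columns, which has $N^{2N-2}$ spanning trees. Fix a spanning tree $T$. Each edge $f\notin T$ closes a cycle of length $k_f\le2N$. Let $Z^f\in\mathcal X$ be alternately $+1$ and $-1$ along this cycle and zero elsewhere, with $Z^f_f=1$. Every $X\in\mathcal X$ equals $\sum_{f\notin T}X_fZ^f$.

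If $T$ is a maximum weight spanning tree for $M$, then $M_f\le M_e$ for every edge $e$ on the cycle of $f$. If moreover $\rho(M)\le\theta$, then
$$\beta\lambda k_f\le\beta\|Z^f\|_C^2\le\theta\|Z^f\|_M^2\le\theta k_f/M_f.$$
Consequently
$$\beta M_f\|Z^f\|_C^2\le2N\quad\text{and}\quad M_f\le\frac{\theta}{\beta\lambda}\qquad(f\notin T). \tag{5}$$

**Theorem 1** For every $\theta\in(0,1)$, $\;S_\theta(N)\le\big(N/(1-\theta)\big)^{cN^2}$.

**Proof:** It suffices to bound the number of $\theta$-stable fixed points with a given maximum weight spanning tree $T$. For $f\notin T$, and for $e\in T$ on the cycle of $f$, define
$$a_f(M)=\sqrt{\beta M_f}\,\|Z^f\|_C,\qquad b_{ef}(M)=\sqrt{M_f/M_e}.$$
At the fixed points in question, all these numbers are at most $\sqrt{2N}$.

Put $\eta=(1-\sqrt\theta)/(4N^2)$. Divide the positive doubly stochastic matrices into cells according to how each $a_f$ and $b_{ef}$ compares with each of $\eta,2\eta,\dots$ up to $2N$. After squaring, each comparison is the sign of an affine function of $M$, and there are $h\le4N^4/\eta$ such functions. The cells are therefore convex. By the usual count of faces in a hyperplane arrangement, there are at most $\sum_{j\le N^2}2^j\binom hj\le(2h+1)^{N^2}$ of them.

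Let $M$ be one of our fixed points, and let $M'$ lie in its cell. Each $a_f$ and $b_{ef}$ changes by at most $\eta$ between $M$ and $M'$. Given $\xi=(\xi_f)_{f\notin T}\ne0$, put $X=\sum_f\xi_f\sqrt{M_f}\,Z^f$, and define $X'$ in the same way from $M'$. Then
$$\sqrt\beta\,\|X\|_C=\Big\|\sum_f\xi_fa_f\frac{Z^f}{\|Z^f\|_C}\Big\|_C,\qquad \|X\|_M=\Big(|\xi|^2+\sum_{e\in T}\Big(\sum_fZ^f_e\,b_{ef}\,\xi_f\Big)^2\Big)^{1/2}.$$
On passing from $M$ to $M'$, the first expression changes by at most $\eta N|\xi|$ and the second by at most $\sqrt{2N}\,\eta N|\xi|$. Since $|\xi|\le\|X'\|_{M'}$, we get
$$\sqrt\beta\,\|X'\|_C\le\sqrt\theta\,\|X'\|_{M'}+2N^2\eta|\xi|<\|X'\|_{M'}.$$
Every nonzero element of $\mathcal X$ is of the form $X'$. Thus $\rho<1$ throughout the cell, and the cell contains no other fixed point. Multiplying the number of cells by the number of trees gives the bound. $\square$

### 3.2 Strong self-amplification

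A smaller count is possible when most eigenvalues of $C$ are comparable with the least one. We first show that stable fixed points repel each other.

**Lemma 1** If $M$ is a $\theta$-stable fixed point and $M'$ is another fixed point, then $|M-M'|\ge(1-\theta)/(4N^4\beta\Lambda)$.

**Proof:** Let $\eta=|M-M'|$, and let $M''$ lie on the segment from $M$ to $M'$, so that $M''\le M+\eta$ entrywise. Split $X\in\mathcal X$ as $U+Y$, where $U=XM/(M+\eta)$ entrywise. Then
$$\|U\|_M^2+|Y|^2/\eta=\sum_{ai}\frac{X_{ai}^2}{M_{ai}+\eta}\le\|X\|_{M''}^2.$$
Let $U+F$ be the projection of $U$ onto $\mathcal X$ that is orthogonal for $\|\cdot\|_M$. Then $F_{ai}=M_{ai}(u_a-v_i)$ for some potentials $u,v$, and $F$ has the same row and column sums as $Y$.

View $F$ and $Y$ as flows from rows to columns. They carry the same net flow across every cut. Across a cut defined by a level of the potential, all edges carry $F$ in the same direction. Every edge with $F_{ai}\neq0$ lies in such a cut, so $|F_{ai}|\le\sum_{bj}|Y_{bj}|\le N|Y|$. Hence $|Y-F|\le2N^2|Y|$.

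Both $U+F$ and $Y-F$ lie in $\mathcal X$, and their sum is $X$. By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt\beta\,\|X\|_C\le\sqrt\theta\,\|U\|_M+2N^2\sqrt{\beta\Lambda}\,|Y|\le\big(\theta+4N^4\beta\Lambda\eta\big)^{1/2}\|X\|_{M''}.$$
The segment contains two fixed points, so $\rho\ge1$ somewhere on it. Therefore $\theta+4N^4\beta\Lambda\eta\ge1$. $\square$

**Theorem 2** Let $0<\theta\le\tau<1$, and let $r$ be the number of eigenvalues of $C$ on $\mathcal X$ that exceed $\tau\lambda/\theta$. For every $A$ and every temperature, the number of $\theta$-stable fixed points is at most
$$\big(N\kappa/(1-\tau)\big)^{c(N+r)}.$$
In particular, it is at most $\big(N/(1-\theta)\big)^{cN}$ whenever $\gamma\ge4\|\hat C\|/(1-\theta)$.

**Proof:** Let $M\ne M'$ be $\theta$-stable fixed points with the same maximum weight spanning tree $T$, and put $\Delta=M-M'$. Subtract the logarithms of their fixed point equations and pair the result with $\Delta$. The Lagrange parameters drop out, and (5) gives
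$$\beta\|\Delta\|_C^2=\sum_e\Delta_e(\log M_e-\log M'_e)\ge\frac{\beta\lambda}{\theta}\sum_{f\notin T}\Delta_f^2. \tag{6}$$
Let $\Pi$ be the orthogonal projection onto the eigenvectors of the $r$ largest eigenvalues. Then $\|\Delta\|_C^2\le(\tau\lambda/\theta)|\Delta|^2+\Lambda|\Pi\Delta|^2$. Consider the linear map $J(M)=\big((M_e)_{e\in T},\Pi M\big)$, whose range has dimension at most $2N-1+r$. From (6),
$$(1-\tau)|\Delta|^2\le\sum_{e\in T}\Delta_e^2+\kappa|\Pi\Delta|^2\le\kappa|J\Delta|^2.$$
Lemma 1 now bounds $|J\Delta|$ from below. The expansion $\Delta=\sum_f\Delta_fZ^f$, together with (5), bounds it from above:
$$\frac{1}{4N^4\beta\lambda}\Big(\frac{1-\tau}{\kappa}\Big)^{3/2}\le|J\Delta|\le\frac{2N^3}{\beta\lambda}.$$
The ratio of these bounds does not involve $\beta$. Comparing volumes of balls, at most $\big(1+16N^7(\kappa/(1-\tau))^{3/2}\big)^{2N-1+r}$ fixed points share the tree $T$. Summing over trees proves the first claim.

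If $\gamma\ge4\|\hat C\|/(1-\theta)$, then $\kappa\le(5-\theta)/(3+\theta)\le5/3$. This gives $\kappa\theta\le(1+\theta)/2$, so $r=0$ for $\tau=(1+\theta)/2$. $\square$

### 3.3 Weak self-amplification

We now show that the exponent in Theorem 1 is correct. Take $\hat C_{ai;bj}=G_{ab}g_{ij}$, where $G$ and $g$ are adjacency matrices. When $g$ is a disjoint union of equal cliques, the QAP asks for a partition of $G$ into equal parts that cuts as few edges as possible.

**Theorem 3** Let $\varepsilon,\theta\in(0,1)$ and $R>1$. There are a constant $c_0>0$ and a sequence of sizes $N\to\infty$, with bounded ratios of consecutive terms, such that the following holds. For each $N$ in the sequence there are a regular simple graph $G$, a disjoint union $g$ of equal cliques, both on $N$ vertices, and numbers $\beta_0,\gamma_0>0$ for which, with $\hat C_{ai;bj}=G_{ab}g_{ij}$ and $A=0$:

(i) The matrix $C$ is positive definite on all of $\mathbb R^{N\times N}$ exactly when $\gamma>\gamma_0$, and $\gamma_0/\|\hat C\|\to0$.

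(ii) Whenever $\gamma_0<\gamma\le c_0\|\hat C\|$ and $\beta_0\le\beta\le R\beta_0$, there is a family of at least $\exp(N^{2-\varepsilon})$ fixed points, all $\theta$-stable.

(iii) Any two members of this family satisfy $\sum_{ai}|M_{ai}-M'_{ai}|\ge(2-\varepsilon)N$.

No two doubly stochastic matrices are more than $2N$ apart in this distance. So the states in (iii) are almost as far from each other as disjoint permutations.

Each column of a fixed point will store a word of a Tanner code (Tanner, 1981; Sipser and Spielman, 1996), and $G$ will be a consistency graph in the manner of Feige et al. (1996). Stability requires local codes of very low rate, for which counting constraints gives no codewords at all. We get around this by partially lifting a Reed–Solomon code (Guo et al., 2013; Frank-Fischer et al., 2017) and bounding its dimension algebraically. Kopparty and Tamo (2026) pass the same counting barrier by different means.

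**Proof:** Choose a prime $p$ that is large in terms of $\varepsilon,\theta,R$, and then let $t$ run over all sufficiently large integers. Put
$$D=\Big\lfloor\frac p{\log^2p}\Big\rfloor,\quad q=p^D,\quad\omega=e^{-p/\log p},\quad m=p^2t,\quad n=mp^t,\quad N=nq.$$
Note that $q\omega\le1$.

*Step 1: the lines.* Choose $w_1,\dots,w_m\in\mathbb F_p^t$ uniformly and independently, as in Alon and Roichman (1994). The *points* are the elements of $\mathbb F_p\times\mathbb F_p^t$. The *lines* are the $n$ sets $\{(s,z+sw_j):s\in\mathbb F_p\}$ with $z\in\mathbb F_p^t$ and $j\le m$. Every line is parametrized by the first coordinate $s$, and every point lies on $m$ lines.

Let $E$ be the point–line incidence matrix. The character indexed by $(\alpha,\xi)\in\mathbb F_p\times\mathbb F_p^t$ is an eigenvector of $EE^\top$, with eigenvalue $p\cdot\#\{j:\alpha+\xi\cdot w_j=0\}$. The count is zero if $\xi=0\neq\alpha$. If $\xi\neq0$, it is binomial with mean $pt$, and exceeds $2pt$ with probability at most $e^{-pt/3}$. Since $p^{t+1}e^{-pt/3}+m^2p^{-t}<1$, we may fix distinct $w_j$ such that
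$$\text{on vectors of sum zero, the eigenvalues of }EE^\top\text{ and }E^\top E\text{ are at most }2m. \tag{7}$$
On constant vectors, both matrices have eigenvalue $pm$.

*Step 2: the code.* Let $\mathcal P$ be the set of the $q$ polynomials in $s$ over $\mathbb F_p$ of degree less than $D$. Let $\mathcal C$ be the space of $\mathbb F_p$-valued functions $h$ on the points whose restriction $h_\ell$ to every line $\ell$ belongs to $\mathcal P$. It contains each $\psi\in\mathcal P$, viewed as a function of the first coordinate. Appendix A shows that
$$k:=\dim\mathcal C\ge p^{(1-\varepsilon/2)t}. \tag{8}$$

Let $S$ be the support of a nonzero $h\in\mathcal C$, and let $\sigma$ be its density. A line that meets $S$ does so in at least $p-D$ points. By (7),
$$(p-D)m|S|\le\sum_\ell|S\cap\ell|^2\le(pm\sigma+2m)|S|.$$
Hence $\sigma\ge1-(D+2)/p$. The fraction of lines meeting $S$ is at least $\sigma$. So distinct codewords differ on at least a fraction $1-(D+2)/p$ of the lines.

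*Step 3: the graphs.* The vertices of $G$ are the $N$ pairs $(\ell,\phi)$, with $\ell$ a line and $\phi\in\mathcal P$. Two of them are adjacent if their lines are distinct and meet, and their polynomials agree at the meeting point. The graph is simple and regular of degree $(m-1)q$.

Let $V$ be the $0$–$1$ matrix with one row for each pair (point, value), which records whether $\ell$ passes through the point and $\phi$ takes that value there. Let $K(\phi,\phi')=\#\{s:\phi(s)=\phi'(s)\}$. Then $V^\top V=G+I_n\otimes K$. The matrix $K$ is a Gram matrix with nonnegative entries and row sums $q$, so
$$-qI\preceq G\preceq V^\top V. \tag{9}$$

Let $g$ consist of $p^tq$ disjoint cliques of size $m$, indexed by pairs $(u,\psi)$ with $1\le u\le p^t$ and $\psi\in\mathcal P$. Its eigenvalues are $m-1$ and $-1$. By (9), the least eigenvalue of $\hat C$ is $-(m-1)q$, and $\|\hat C\|=(m-1)^2q$. This proves (i), with $\gamma_0=(m-1)q$.

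Set $c_0=1/q$ and $\beta_0=4n/((m-1)^2\log p)$. For $\gamma$ and $\beta$ as in (ii),
$$\gamma'=\frac{\gamma}{(m-1)^2}\in(0,1],\qquad b=\frac{\beta(m-1)^2}{n}\in\Big[\frac4{\log p},\frac{4R}{\log p}\Big].$$

*Step 4: the fixed points.* We first find a probability vector $\pi$ on $\mathcal P$ with
$$\pi\propto\exp\big[b(K\pi+\gamma'\pi)\big],\qquad\pi(0)\ge1-\omega. \tag{10}$$
Suppose that $\pi(0)\ge1-\omega$ and $\phi\ne0$. Then $\pi(0)\ge\pi(\phi)$, and
$$(K\pi)(0)-(K\pi)(\phi)\ge p(1-\omega)-(D+p\omega)\ge p/2.$$
After normalization, the exponential in (10) therefore has mass at most $qe^{-bp/2}\le q\omega^2\le\omega$ away from $0$. Brouwer's theorem gives a solution of (10).

For $h\in\mathcal C$, define the probability vector $x^h_{(\ell,\phi)}=\pi(\phi-h_\ell)/n$. All lines through a given point assign the same value of $h$ to it, and so
$$(Gx^h)_{(\ell,\phi)}=\frac{m-1}{n}\,(K\pi)(\phi-h_\ell). \tag{11}$$
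Given any codewords $h^1,\dots,h^{p^t}$, let $M$ be the matrix whose $m$ columns in the clique $(u,\psi)$ all equal $x^{h^u+\psi}$. Its columns sum to 1. Summing over $\psi$ first shows that each row sums to $p^tm/n=1$.

If a column of $M$ is $x^h$, the corresponding column of $CM$ is $(m-1)Gx^h+\gamma x^h$. By (11), that column of $\beta CM$ has entries $b(K\pi+\gamma'\pi)(\phi-h_\ell)$. By (10),
$$\log M_{ai}-\beta(CM)_{ai}\ \text{ is a constant, independent of }a,\ i\text{ and the codewords.} \tag{12}$$
Hence $M$ is a fixed point.

*Step 5: stability.* Let $x=x^h$, and write $\|\zeta\|_x^2=\sum_a\zeta_a^2/x_a$. We claim that
$$|V\zeta|^2\le\frac{3m}{n}\|\zeta\|_x^2\qquad\text{whenever }\sum_a\zeta_a=0. \tag{13}$$
Put $\bar\zeta_\ell=\sum_\phi\zeta_{(\ell,\phi)}$ and $e_\ell=\sum_\phi\zeta_{(\ell,\phi)}^2/x_{(\ell,\phi)}$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ equals $\bar\zeta_\ell$ at $(\ell,h_\ell)$ and vanishes elsewhere. By Cauchy–Schwarz,
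$$\bar\zeta_\ell^{\,2}\le\frac{e_\ell}{n},\qquad\sum_\phi|\zeta''_{(\ell,\phi)}|\le2\sum_{\phi\ne h_\ell}|\zeta_{(\ell,\phi)}|\le2\sqrt{\frac{\omega e_\ell}{n}}.$$
The polynomials $h_\ell$ agree wherever their lines meet, so $|V\zeta'|=|E\bar\zeta|$. By (7), $|V\zeta'|^2\le(2m/n)\|\zeta\|_x^2$. For the remainder, the crude bound $\|E\|^2=pm$ gives $|V\zeta''|^2\le(4pm\omega/n)\|\zeta\|_x^2$. Since $\sqrt2+2\sqrt{p\omega}\le\sqrt3$, the claim follows.

Now let $X$ be any matrix with zero column sums. Both norms in (3) split over the cliques of $g$. Let $\xi_1,\dots,\xi_m$ be the columns of $X$ in one clique, let $\zeta$ be their sum, and let $x$ be the common column of $M$ there. We use (9), (13), the inequality $\|\zeta\|_x^2\le m\sum_j\|\xi_j\|_x^2$, and the fact that $x\le1/n$. The contribution of the clique to $\|X\|_C^2$ is
$$\zeta^\top G\zeta+\sum_j\xi_j^\top(\gamma I-G)\xi_j\le\frac{3m^2+\gamma+q}{n}\sum_j\|\xi_j\|_x^2.$$
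For large $t$ we have $3m^2+\gamma+q\le5(m-1)^2$. Therefore
$$\beta\|X\|_C^2\le5b\,\|X\|_M^2\le\frac{20R}{\log p}\|X\|_M^2\le\theta\,\|X\|_M^2. \tag{14}$$

*Step 6: the count.* Identify $\mathcal C$ with the field of $p^k\ge p^t$ elements. Let $(h^1,\dots,h^{p^t})$ range over a Reed–Solomon code of length $p^t$ and dimension $p^{t-1}$ over that field. Two such tuples differ in at least a fraction $1-1/p$ of their positions. By Step 2 and (10), the corresponding matrices satisfy
$$\sum_{ai}|M_{ai}-M'_{ai}|\ge2N\Big(1-\frac1p\Big)\Big(1-\frac{D+2}p\Big)(1-2\omega)\ge(2-\varepsilon)N.$$
The number of tuples is $p^{kp^{t-1}}$. Since $N=tp^{t+D+2}$, it follows from (8) that this exceeds $\exp(N^{2-\varepsilon})$ for large $t$. Consecutive values of $N$ have ratio at most $2p$. $\square$

Appendix B extends the count in (ii) to all large $N$, at the price of giving up the graph partitioning form. Together with Theorem 1, this answers our first question.

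**Corollary** For each fixed $\theta\in(0,1)$, $\;\log S_\theta(N)=N^{2-o(1)}$ as $N\to\infty$.

### 3.4 Marginal stability

Annealing passes through phase transitions, at which $\rho$ reaches 1. Their bifurcation structure has been studied for related annealing problems by Parker and Gedeon (2004). At a local minimum of $L$, call the kernel $W\subset\mathcal X$ of the Hessian (4) the *marginal space*. Although $\mathcal X$ has dimension $(N-1)^2$, only a vanishing fraction of it can be marginal.

**Theorem 4** At every local minimum of $L$ among positive doubly stochastic matrices,
$$\dim W\le N\sqrt{3(2N-1)}<\sqrt6\,N^{3/2}.$$
If $N$ is a power of 4, there is a positive definite $C$ for which $L$ has a strict local minimum with $\dim W=(N-1)(\sqrt N-1)$.

The upper bound uses the change of basis of Lewis (1978). It is a variant of the $O(\sqrt d)$ bound for Euclidean subspaces of $\ell_4^d$ (Figiel et al., 1977).

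**Proof:** Products of matrices in this proof are entrywise. Put $(u,v)=\sum_eM_eu_ev_e$, with associated norm $\|\cdot\|$. Let $P$ be the orthogonal projection, for this inner product, onto the $(2N-1)$-dimensional space of matrices $\mu_a+\nu_i$. Thus $My\in\mathcal X$ exactly when $Py=0$.

For $Mu\in W$ and $My\in\mathcal X$, Taylor expansion of $x\log x$ gives
$$\beta\big[L(M+Mu+My)-L(M)\big]=-\tfrac16(u^2,u)+\tfrac12H(My)-\tfrac12(u^2,y)+\tfrac1{12}\|u^2\|^2+O\big((|u|+|y|^{1/2})^5\big). \tag{15}$$
Replace $(u,y)$ by $(su,s^2y)$ and let $s\to0$. At a local minimum the first term must vanish, and the sum of the next three must be nonnegative. Positive definiteness of $C$ gives $H(My)\le\|y\|^2$. Choosing $y=\frac12(u^2-Pu^2)$, we obtain $\frac1{12}\|u^2\|^2\ge\frac18\|u^2-Pu^2\|^2$. That is,
$$\|u^2\|^2\le3\|Pu^2\|^2\qquad\text{for all }Mu\in W. \tag{16}$$

Let $d=\dim W$, which we may assume positive, and substitute $w=M^{1/4}u$. We get a $d$-dimensional subspace $W'\subset\mathbb R^{N^2}$, and a Euclidean orthogonal projection $P'$ of rank $2N-1$, such that $|w^2|^2\le3|P'w^2|^2$ for all $w\in W'$.

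Choose vectors $a_e\in\mathbb R^d$ with $W'=\{(a_e\cdot z)_e:z\in\mathbb R^d\}$. Replace them by $Ba_e$, where $B$ minimizes $\sum_e|Ba_e|^4$ among matrices of determinant 1. The minimum exists because the $a_e$ span $\mathbb R^d$. After rescaling, the stationarity condition reads
$$\sum_e|a_e|^2a_ea_e^\top=I.$$
Consider the symmetric nonnegative matrix $\Gamma_{ef}=(a_e\cdot a_f)^2$. It has trace $d$, and $\sum_f\Gamma_{ef}|a_f|^2=|a_e|^2$. The vector $(|a_e|^2)_e$ is positive on all nonzero rows of $\Gamma$, so $\Gamma$ has spectral norm 1 by the Perron–Frobenius theorem. Each column of $\Gamma$ is $w^2$ for some $w\in W'$. In the Frobenius norm, with $P'$ applied to each column,
$$\frac{d^2}{N^2}\le|\Gamma|^2\le3|P'\Gamma|^2\le3(2N-1).$$
This proves the upper bound.

For the example we use the four-wise independent signs of Alon et al. (1986). Index the rows by $a=(a_1,a_2)\in\mathbb F_{\sqrt N}^2$. For each of the $d_0=\sqrt N-1$ nonzero field elements $z$, put $\chi_z(a)=(-1)^{\mathrm{Tr}(a_1z+a_2z^3)}$. A product of between one and four distinct $\chi_z$ has mean zero. Indeed, if four distinct field elements, one of which may be $0$, have sum zero, then their cubes have sum $(z_1+z_2)(z_1+z_3)(z_2+z_3)\ne0$.

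Let $W$ consist of the matrices $\sum_z\sigma_z(i)\chi_z(a)$ with $\sum_i\sigma_z(i)=0$ for every $z$. This is a subspace of $\mathcal X$ of dimension $(N-1)d_0$. Let $\Pi_W$ be the Euclidean projection onto it, and take
$$\beta=1,\qquad A=0,\qquad C=N\big(\Pi_W+\delta(I-\Pi_W)\big)$$
with $\delta>0$ small. The uniform matrix $M_{ai}=1/N$ is a fixed point. Its Hessian has kernel $W$, and $H(My)=(1-\delta)\|y\|^2$ for $y$ orthogonal to $W$.

Write $\mathbb E_a$ for the average over rows. For $u\in W$, four-wise independence gives
$$\mathbb E_au_{ai}^3=0,\qquad\mathbb E_au_{ai}^4=3\big(\mathbb E_au_{ai}^2\big)^2-2\sum_z\sigma_z(i)^4\le\Big(3-\frac2{d_0}\Big)\big(\mathbb E_au_{ai}^2\big)^2.$$
Also $\|Pu^2\|^2\ge\sum_i(\mathbb E_au_{ai}^2)^2$. Hence $\|u^2-Pu^2\|^2\le\alpha\|u^2\|^2$ for some $\alpha<2/3$ independent of $u$. For $y\in\mathcal X$ orthogonal to $W$, the explicit terms in (15) are therefore at least
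$$\frac{1-\delta}2\|y\|^2-\frac{\sqrt\alpha}2\|u^2\|\,\|y\|+\frac1{12}\|u^2\|^2.$$
When $\alpha<\frac23(1-\delta)$, this is a positive definite form in $(\|y\|,\|u^2\|)$. It dominates the error term in (15), so $M$ is a strict local minimum. $\square$

## 4 Examples

The instances of Theorem 3 are far too large to simulate. We give three analytic illustrations instead.

First, the order $N\log N$ in the exponent of Theorem 2 cannot be lowered. Take $\hat C=0$ and $A=0$. For a permutation matrix $Q$ and $0<\delta<1$, the matrix $M_{ai}=(1-\delta)Q_{ai}+\delta/N$ is a fixed point when
$$\beta\gamma=\frac1{1-\delta}\log\Big(1+\frac{N(1-\delta)}\delta\Big).$$
For $X\in\mathcal X$, each entry on the support of $Q$ is minus the sum of the others in its row, which gives $|X|^2\le\delta\|X\|_M^2$. Thus $\rho(M)\le\beta\gamma\delta$, which tends to zero with $\delta$. For small $\delta$, all $N!$ of these fixed points are $\theta$-stable.

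Second, Theorem 4 gives a spectral test for a first order transition. Suppose that $G$ and $g$ are regular graphs, $\hat C_{ai;bj}=G_{ab}g_{ij}$ and $A=0$. The uniform matrix is then a fixed point at every temperature, and it is stable for $\beta<N/\Lambda$. If $\Lambda$ has multiplicity at least $\sqrt6\,N^{3/2}$, the uniform matrix is not a local minimum at $\beta=N/\Lambda$. By continuity, it has ceased to be the global minimum while still stable. For two Paley graphs the multiplicity is $(N-1)^2/4$, so the test applies for all $N\ge101$, regardless of $\gamma$.

Third, the states of Theorem 3 survive truncation of Sinkhorn balancing. Suppose that each step starts from zero Lagrange parameters and performs a fixed number of alternating normalizations, beginning and ending with the columns. By (12), the first normalization already returns $M$, so $M$ is still a fixed point. In the variables $X_{ai}/M_{ai}$, the derivative of each normalization is an orthogonal projection for the inner product weighted by $M$. Estimate (14) holds for all $X$ with zero column sums, so the Jacobian still has norm at most $\theta$.

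## 5 Discussion

Positive definiteness forces the minima of the relaxed QAP onto permutations at zero temperature. It gives no comparable control at intermediate temperatures. There, stable states can outnumber permutations enormously, and over a range of temperatures too wide for a geometric schedule with a prescribed ratio to step across. Self-amplification thus has a second role besides guaranteeing descent. In the problems of Theorem 3, multiplying $\gamma$ by a factor independent of $N$ takes the count from at least $\exp(N^{2-\varepsilon})$ down to $\exp(O(N\log N))$.

Several matters are left open. Our bounds on $\log S_\theta(N)$ differ by a factor $N^{o(1)}$, and we have not located the value of $\gamma/\|\hat C\|$ at which the count collapses. The upper bounds on the count need a stability margin, so they do not cover fixed points with $\rho$ arbitrarily close to 1. Finally, these are worst case results about the existence of attractors. We do not claim that annealing from the uniform matrix visits the states of Theorem 3.

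## A Bound on the dimension of the code

We prove (8) with a filtered Hilbert series inequality, of the kind due to Golod and Shafarevich (1964) and, for commutative graded algebras, to Fröberg (1985).

Let $Q_0$ be the group algebra over $\mathbb F_p$ of the additive group of points, and write $[y]$ for the basis element of a point $y$. Then
$$Q_0\cong\mathbb F_p[x_0,\dots,x_t]/(x_0^p,\dots,x_t^p),$$
where $x_i+1$ corresponds to the $i$th unit vector. The ideal $\mathfrak m=(x_0,\dots,x_t)$ contains $[y]-1$ for every $y$.

Functions on the points are the linear functionals on $Q_0$. A function on $\mathbb F_p$ has degree less than $D$ exactly when its $D$th finite difference vanishes. Hence $\mathcal C$ is the annihilator of the ideal generated by the elements $v_j=([(1,w_j)]-1)^D\in\mathfrak m^D$, and
$$\dim\mathcal C=\dim Q_0/(v_1,\dots,v_m).$$

For a quotient ring $Q$ of $Q_0$, let $d_Q(i)=\dim Q/\mathfrak m^{i+1}Q$, with $d_Q(i)=0$ for $i<0$. For $0<z<1$, put
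$$H_Q(z)=(1-z)\sum_{i\ge0}d_Q(i)z^i.$$
Then $H_Q(z)\le\dim Q$. Counting monomials gives $H_{Q_0}(z)=\big((1-z^p)/(1-z)\big)^{t+1}$.

Let $v\in\mathfrak m^D$. Multiplication by $v$ on $Q/\mathfrak m^{i+1}Q$ has rank at most $d_Q(i-D)$, and its cokernel has dimension $d_{Q/(v)}(i)$. Thus $d_{Q/(v)}(i)\ge d_Q(i)-d_Q(i-D)$, and summing over $i$ gives
$$H_{Q/(v)}(z)\ge(1-z^D)H_Q(z).$$
Applying this $m$ times,
$$\dim\mathcal C\ge\Big(\frac{1-z^p}{1-z}\Big)^{t+1}(1-z^D)^m.$$

Take $z=p^{-3/D}$. Then $(1-z^D)^m=(1-p^{-3})^{p^2t}\ge(1-1/p)^t$. Also $1-z^p\ge1-p^{-3}$ and $1-z\le3(\log p)/D$. For large $p$ we conclude that
$$\dim\mathcal C\ge\Big(\frac p{4\log^3p}\Big)^t\ge p^{(1-\varepsilon/2)t}.$$

## B Passage to all large $N$

Apply Theorem 3 with $\varepsilon/2$ and $\theta/2$. Given a large $N$, let $N_0$ be the largest size in the sequence below $N$, and put $N_1=N-N_0$. For small $\eta>0$, extend each fixed point $M$ of the family to the doubly stochastic matrix
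$$\tilde M=\begin{pmatrix}(1-\eta)M&\dfrac{\eta}{N_1}\mathbf 1\\[2mm]\dfrac{\eta}{N_1}\mathbf 1&\dfrac{N_1-\eta N_0}{N_1^2}\mathbf 1\end{pmatrix},$$
where $\mathbf 1$ denotes a block of ones. Let $\tilde C$ act as $C/(1-\eta)$ on the old entries and as $\eta I$ on the new ones. By (12), the matrix $\tilde A=\tilde C\tilde M-\beta^{-1}\log\tilde M$ is the same for all members of the family. So every $\tilde M$ is a fixed point for $(\tilde C,\tilde A,\beta)$.

Let $\tilde X$ have zero row and column sums, with $\|\tilde X\|_{\tilde M}=1$. Its entries are bounded by 1, and those in the off-diagonal blocks are $O(\sqrt\eta)$. As $\eta\to0$, every limit point $X$ of its upper left block therefore has zero row and column sums and satisfies $\|X\|_M\le1$. It follows that $\limsup_{\eta\to0}\rho(\tilde M)\le\rho(M)\le\theta/2$.

The family is finite, so for small $\eta$ all the $\tilde M$ are $\theta$-stable. Since $N/N_0$ is bounded, $S_\theta(N)\ge\exp(N_0^{2-\varepsilon/2})\ge\exp(N^{2-\varepsilon})$ for all large $N$.
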